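\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\msto}{\rightsquigarrow}

\title{The optimal depth of universal Fourier Neural Operators\\
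for periodic homogenization in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A single Fourier Neural Operator (FNO) can solve the cell problem of linear
elasticity to accuracy $\delta$ for all microstructures of contrast at most $\kappa$. The
construction of Nguyen and Schneider spends one Fourier layer per iteration of an FFT solver,
which amounts to $O(\kappa\log(\kappa/\delta))$ layers, and they asked whether FNOs can get
below the $\sqrt\kappa$ barrier of gradient methods.\\
We determine the order of the optimal depth. It is $\log\kappa+\log\log(1/\delta)$. A ReLU
network of this depth and of finite width handles every measurable stiffness field, with no
restriction on symmetry, geometry or resolution. Conversely, depth of this order is necessary
for any width, any Lipschitz activations and any bounded Fourier multipliers. In other words,
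the best worst-case error decays doubly exponentially with the depth.\\
The upper bound rests on a compression principle for products of Fourier multipliers and rough
coefficients, which makes repeated squaring possible without discretization. The lower bound
uses two hierarchical laminates that a network of smaller depth cannot tell apart.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

The effective stiffness of a periodic composite is obtained from a cell problem whose
coefficients are discontinuous and may vary on many length scales. Solvers based on the fast
Fourier transform (FFT) treat this problem by alternating between a pointwise constitutive law
and a Fourier multiplier. For a material contrast $\kappa$, the basic scheme of
Moulinec--Suquet~\cite{MS} needs $O(\kappa)$ iterations per digit of accuracy. The scheme of
Eyre--Milton~\cite{EM}, conjugate gradients and the Chebyshev iteration reduce this number to
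$O(\sqrt\kappa)$, see Mishra et al.~\cite{MVZ}. This is the best possible order for gradient
methods on general strongly convex problems~\cite[Thm.~2.1.13]{Nesterov}. Learned
preconditioners for conjugate gradients were proposed by Herb--Fritzen~\cite{HF}.

Fourier Neural Operators (FNOs)~\cite{Li} also alternate between pointwise maps and Fourier
multipliers. They approximate continuous operators uniformly on compact sets of
inputs~\cite{KLM}, and Bhattacharya et al.~\cite{BKRST} developed this theory for cell problems.
On compact sets, depth can be traded for width entirely: Lanthaler et al.~\cite{LLS} showed that
one nonlocal layer is enough.

The set of all stiffness fields with given eigenvalue bounds is not compact.
Nguyen--Schneider~\cite[Thm.~1.1]{NS} proved that, nevertheless, one FNO achieves any prescribed
accuracy $\delta$ on this whole set. Their network unrolls the basic scheme. For unit loads it
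has $O(\kappa\log(\kappa/\delta))$ Fourier layers~\cite[App.~D]{NS}, each followed by a deep
local network. They point out that faster solvers may be unrolled as well, which replaces the
factor $\kappa$ by $\sqrt\kappa$, and they ask whether the bound $\sqrt\kappa$ can be
overcome~\cite[Sec.~6, item~2]{NS}.

For a problem that has been reduced to finitely many unknowns, neural networks can invert the
system matrix by repeated squaring, as in Kutyniok et al.~\cite{KPRS}. Such a network stores the
matrix, so its size depends on the number of unknowns. No fixed discretization resolves all
microstructures, and this approach does not give a uniform approximation in the sense
of~\cite{NS}. We are not aware of a uniform construction that improves on the order of the
accelerated solvers, nor of a lower bound on the depth in this setting.

\subsection{Contributions}

We determine, up to an absolute factor, how many layers a uniformly accurate FNO needs. Fix a
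periodic cell $Y\subset\R^d$, bounds $0<\alpha_-<\alpha_+$ on the stiffness and a bound
$\eps_0>0$ on the macroscopic strain. Let $\cS$ be the solution operator of the cell problem.
The worst-case error of an FNO $\cF$ is
\begin{equation}
\err(\cF)=\sup\left\{\|\cF(\beps,\C)-\cS(\beps,\C)\|_{H^1_\#}\;\middle|\;
|\beps|\le\eps_0,\ \C\in\mathcal M_Y(\alpha_-,\alpha_+)\right\}.
\end{equation}
The notation and the networks are defined in sections~\ref{sec:cell} and~\ref{sec:networks}.

\begin{thm}\label{thm:main}
Let $d\ge2$, $\kappa=\alpha_+/\alpha_-$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\begin{enumerate}[(i)]
\item For every integer $L\ge7$, there is a ReLU FNO $\cF$ of depth $L$ with
\begin{equation}\label{eq:upper}
\err(\cF)\le2\sqrt\kappa\,\eps_0\,\rho^{\,2^{L/10}}.
\end{equation}
\item Every FNO $\cF$ of depth $L\ge0$, whatever its width, its Lipschitz activations and its
bounded multipliers, satisfies
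\begin{equation}\label{eq:lower}
\err(\cF)\ge\eps_0\,\rho^{\,2^{L+1}}.
\end{equation}
This holds even if only composites of three isotropic phases are admitted.
\item For $\kappa\ge2$ and $0<\delta\le\eps_0/2$, the least depth $L^*$ of an FNO with
$\err(\cF)\le\delta$ satisfies
\begin{equation}\label{eq:depth}
\log_2\left(\sqrt\kappa\,\ln\frac{\eps_0}{\delta}\right)-3\;\le\;L^*\;\le\;
10\log_2\left(\sqrt\kappa\,\ln\frac{2\sqrt\kappa\,\eps_0}{\delta}\right).
\end{equation}
The same bounds hold within the class of ReLU FNOs.
\end{enumerate}
\end{thm}

Both sides of~\eqref{eq:depth} are of order $\log\kappa+\log\log(\eps_0/\delta)$ once this
quantity is large, with constants independent of the cell and of the dimension. In short:
\begin{center}
\fbox{The optimal depth is of the order of the logarithm of the FFT iteration count.}
\end{center}
Part (i) contains the theorem of Nguyen--Schneider, for the same inputs, with exponentially
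fewer layers and without local subnetworks. It answers their question affirmatively in terms of
depth. Part (ii) shows that the one-layer universality of~\cite{LLS} has no counterpart on the
full set of microstructures. The width in part (i) is finite and independent of the
microstructure, but we do not estimate it. The theorem therefore concerns the number of
sequential steps and makes no claim about the total work.

For the upper bound, we write the solution approximately as a sum of long alternating products
of Fourier multipliers and multiplication operators, which we call \emph{words}. The main step,
Proposition~\ref{prop:short}, says that a word with six multipliers is a limit of sums of words
with five, whose coefficients are computed by two additional layers. Hence sums of short words
can serve as a data format for operators, and two operators in this format can be composed at a
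cost of ten layers. This gives repeated squaring without a matrix.

For the lower bound, we choose the length scales of a hierarchical laminate so that the
multipliers of the given network act on one scale at a time. In the laminates of
section~\ref{sec:lower}, each layer then uncovers only one more generation of the hierarchy.

\section{The cell problem of linear elasticity}\label{sec:cell}

\subsection{Inputs and solution operator}

Let $Y=[0,\ell_1]\times\dots\times[0,\ell_d]$, regarded as a torus, and let
$\Lambda=\prod_j(2\pi/\ell_j)\Z$ be its frequency lattice. The mean of a function is denoted by
$\langle\,\cdot\,\rangle$, and all $L^p$-norms refer to normalized measures. We write $m(D)$ for
the Fourier multiplier with symbol $m$, and $\xi^\circ=\xi/|\xi|$ for $\xi\ne0$. The space
$\mathrm{Sym}(d)$ of symmetric tensors carries the Frobenius norm. The space $H^1_\#$ of periodic
$H^1$-displacements with zero mean carries the norm $\|u\|_{H^1_\#}=\|\nabla^su\|_{L^2}$. This is
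the quantity estimated in~\cite[App.~D]{NS}, and it is equivalent to the usual norm by Korn's
inequality.

The set $\mathcal M_Y(\alpha_-,\alpha_+)$ consists of all measurable fields $\C$ of self-adjoint
maps on $\mathrm{Sym}(d)$ with eigenvalues in $[\alpha_-,\alpha_+]$. Let $\cI$ be the set of
inputs $(\beps,\C)$ with such a field $\C$ and with $\beps\in\mathrm{Sym}(d)$,
$|\beps|\le\eps_0$. The displacement $u=\cS(\beps,\C)\in H^1_\#$ is the unique solution of
\begin{equation}\label{eq:cell}
\dv\,\C\,(\beps+\nabla^su)=0 .
\end{equation}
Testing with $u$ gives $\|\nabla^su\|_{L^2}\le\sqrt\kappa\,\eps_0$.

\subsection{Polynomials in the Eshelby--Green operator}

The Eshelby--Green operator $\Gamma=\nabla^sG\dv$, where $G=(\dv\nabla^s)^{-1}$, is the
$L^2$-orthogonal projector onto $\nabla^sH^1_\#$, see~\cite[Sec.~2.2]{NS}. Its symbol vanishes at
the origin and is otherwise given by
\begin{equation}\label{eq:Gamma}
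\hat\Gamma(\xi)\tau=\xi^\circ\otimes\tau\xi^\circ+\tau\xi^\circ\otimes\xi^\circ
-(\xi^\circ\cdot\tau\xi^\circ)\,\xi^\circ\otimes\xi^\circ .
\end{equation}
In terms of $\gamma=\nabla^su$, equation~\eqref{eq:cell} reads
$\Gamma\C\gamma=-\Gamma\C\beps$. On $\nabla^sH^1_\#$, the operator $\Gamma\C$ is self-adjoint
with spectrum in $[\alpha_-,\alpha_+]$. We use two consequences. The first is the residual
estimate
\begin{equation}\label{eq:residual}
\alpha_-\|\tilde\gamma-\gamma\|_{L^2}\le\|\Gamma\C(\beps+\tilde\gamma)\|_{L^2},
\qquad\tilde\gamma\in\nabla^sH^1_\# .
\end{equation}
For the second, let $P_n$ be the Chebyshev polynomial of degree $n$ for the interval
$[\alpha_-,\alpha_+]$, normalized by $P_n(0)=1$. It obeys the classical bound $|P_n|\le2\rho^n$
on this interval. Thus $\gamma_n=\gamma-P_n(\Gamma\C)\gamma$ satisfies
\begin{equation}\label{eq:cheb}
\gamma_n=\sum_{i=1}^nc_i\,(\Gamma\C)^i\beps\qquad\text{and}\qquad
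\|\gamma-\gamma_n\|_{L^2}\le2\sqrt\kappa\,\eps_0\,\rho^n,
\end{equation}
with real numbers $c_i$ that do not depend on the input.

\section{Fourier neural operators via repeated squaring}

\subsection{The networks}\label{sec:networks}

An \emph{FNO of depth $L$} is a map of the form
\begin{equation}\label{eq:FNO}
v_0(x)=E(\beps,\C(x)),\qquad
v_\ell=\sigma_\ell\big(K_\ell(D)v_{\ell-1}+b_\ell\big)\quad(1\le\ell\le L),\qquad
\cF(\beps,\C)=Q(D)v_L+b .
\end{equation}
Each $v_\ell$ has finitely many real components, called channels. The maps $E$ and $\sigma_\ell$
are Lipschitz maps between finite-dimensional spaces and act pointwise. The symbols $K_\ell$ are
bounded, matrix-valued and satisfy $K_\ell(-\xi)=\overline{K_\ell(\xi)}$. The usual weight matrix
is included as a constant symbol. The biases are functions $b_\ell\in L^2$ and $b\in H^1_\#$, and
the multiplier $Q(D)$ is bounded from $L^2$ to $H^1_\#$. As in~\cite{NS}, the symbols are not
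truncated in frequency.

An activation $\sigma_\ell$ may be a local ReLU network of any depth. In particular, the network
of~\cite[Sec.~3.3]{NS} with $K$ iterations has depth $K$ in this sense, and the lower
bound~\eqref{eq:lower} counts only Fourier layers. For the upper bound we use the standard
subclass. In a \emph{ReLU FNO}, the map $E$ is affine, the biases are constant and every
$\sigma_\ell$ applies $t\mapsto\max(t,0)$ to each component.

\subsection{Fields and words}

A \emph{field} is a family $f=(f_\iota)_{\iota\in\cI}$ of complex-valued functions on $Y$ with
\[
\|f\|_p=\sup_{\iota\in\cI}\|f_\iota\|_{L^p}<\infty\qquad\text{for all }1\le p<\infty .
\]
Fields form an algebra, which we endow with convergence in all these norms. Thus every
approximation of fields is uniform in the input.

A \emph{Mikhlin symbol} is a complex-valued function $m$ on $\R^d$, smooth away from the origin,
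with
\[
[m]=|m(0)|+\max_{|\beta|\le d}\,\sup_{\xi\ne0}|\xi|^{|\beta|}|\partial^\beta m(\xi)|<\infty .
\]
Mikhlin's theorem and transference to the torus~\cite[Thms.~6.2.7 and 4.3.7]{Grafakos} give
\begin{equation}\label{eq:Mikhlin}
\|m(D)\|_{L^p(Y)\to L^p(Y)}\le C(p,Y)\,[m],\qquad1<p<\infty .
\end{equation}
A Mikhlin symbol is \emph{directional} if $m(\xi)=m(\xi^\circ)$ for $\xi\ne0$. Examples are the
entries of $\hat\Gamma$ and the symbol of the mean $\Pi f=\langle f\rangle$.

Let $\cR_0$ be the closed algebra generated by the constants and the components of $\beps$ and
$\C$. Let $\cR_{r+1}\supseteq\cR_r$ be the closed algebra generated by all fields $m(D)f$ with
$f\in\cR_r$ and a Mikhlin symbol $m$. The following lemma is proved in Appendix~\ref{apx:relu}.

\begin{lem}\label{lem:relu}
Every field in $\cR_r$ is a limit of linear combinations of the channels of the layer $v_{r+1}$
of ReLU FNOs.
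\end{lem}

A family $T=(T_\iota)_{\iota\in\cI}$ of linear operators is \emph{tame} if
$\sup_\iota\|T_\iota\|_{L^p\to L^q}<\infty$ whenever $1<q<p<\infty$. Tame operators form an
algebra. It contains the Mikhlin multipliers and, by H\"older's inequality, multiplication by any
field. We endow it with the norms
\begin{equation}\label{eq:opnorm}
\|T\|_{(p)}=\sup_{\iota\in\cI}\|T_\iota\|_{L^p\to L^{p'}},\qquad8d<p<\infty,\quad
p'=\frac p{p-1},
\end{equation}
and denote closures by a bar. For tame $A$ and $B$ and for $8d<q<p$, we have
$\|ATB\|_{(p)}\le C\|T\|_{(q)}$. Hence multiplication is separately continuous. Passing to the
limit in one factor at a time, we obtain
\begin{equation}\label{eq:products}
\overline{\mathcal A}\cdot\overline{\mathcal B}\subseteq\overline{\mathcal A\cdot\mathcal B}
\end{equation}
for all sets $\mathcal A$ and $\mathcal B$ of tame operators.

A \emph{word of length $n$} is an operator
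\[
a_n\,m_n(D)\,a_{n-1}\cdots a_1\,m_1(D)\,a_0
\]
with directional symbols $m_k$ and with fields $a_k$, the \emph{coefficients}, acting by
multiplication. Let $\cW_{n,r}$ be the linear span of the words of length at most $n$ with
coefficients in $\cR_r$. The following result is proved in section~\ref{sec:short}.

\begin{prop}\label{prop:short}
For every $r\ge0$, we have $\cW_{6,r}\subseteq\overline{\cW_{5,r+2}}$.
\end{prop}

\subsection{From short words to the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Applying Proposition~\ref{prop:short} to a subword gives
$\cW_{n+1,r}\subseteq\overline{\cW_{n,r+2}}$ for all $n\ge5$. With~\eqref{eq:products}, five such
steps yield
\[
\overline{\cW_{5,r}}\cdot\overline{\cW_{5,r}}\subseteq\overline{\cW_{10,r}}
\subseteq\overline{\cW_{5,r+10}} .
\]
By induction,
\begin{equation}\label{eq:doubling}
\cW_{5\cdot2^j,\,0}\subseteq\overline{\cW_{5,10j}},\qquad j\ge0 .
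\end{equation}
Let $j=\lfloor(L-7)/10\rfloor$ and $n=5\cdot2^j$. Then $n\ge5\cdot2^{(L-16)/10}>2^{L/10}$.

By~\eqref{eq:cheb}, each component $f$ of $\gamma_n$ is a real field of the form $W1$ with
$W\in\cW_{n,0}$. An element of $\cW_{5,10j}$ maps the constant $1$ into $\cR_{10j+5}$. So,
by~\eqref{eq:doubling} and Lemma~\ref{lem:relu}, for every $h>0$ there is a real linear
combination $\tilde f$ of channels of the layer $v_{10j+6}$ of a ReLU FNO with
$\|f-\tilde f\|_1\le h$. One more layer evaluates the truncation $\tau_M(t)=\max(-M,\min(t,M))$,
and
\[
\|\tau_M(\tilde f)-f\|_2\le\|\tau_M(\tilde f)-\tau_M(f)\|_2+\|\tau_M(f)-f\|_2
\le\sqrt{2Mh}+\frac{\|f\|_4^2}{M}.
\]
We choose first $M$ and then $h$, and treat all components in parallel. This gives a strain field
$\tilde\gamma$, linear in the channels of $v_{10j+7}$, with $\|\tilde\gamma-\gamma_n\|_2$ as small
as we wish. We output $\cF=G\dv\tilde\gamma$. Since $\Gamma\gamma=\gamma$,
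\[
\err(\cF)=\|\Gamma(\tilde\gamma-\gamma)\|_2\le\|\tilde\gamma-\gamma_n\|_2
+2\sqrt\kappa\,\eps_0\,\rho^n .
\]
As $n>2^{L/10}$, we can achieve~\eqref{eq:upper}. The channels are nonnegative, so identity layers
raise the depth from $10j+7$ to $L$.
\end{proof}

\section{Construction of shorter words}\label{sec:short}

\subsection{Frequency paths}

A word moves a frequency along a path, and its multipliers see only directions. A \emph{path with
$n$ steps} is a tuple $\eta=(\eta_0,\dots,\eta_n)$ of \emph{nodes} in $\R^d$. Its \emph{steps} are
$\xi_k=\eta_k-\eta_{k-1}$. It is \emph{generic} if no node and no step vanishes. In that case we
put
\[
z(\eta)=(\eta_0^\circ,\dots,\eta_n^\circ,\xi_1^\circ,\dots,\xi_n^\circ)
\in\Omega_n=(S^{d-1})^{2n+1}.
\]
Points of $\Omega_n$ are written as $z=(y_0,\dots,y_n,s_1,\dots,s_n)$, and $Z_n$ denotes the
closure of the set of all $z(\eta)$. For $F\in C^\infty(\Omega_n)$ and trigonometric polynomials
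$a_1,\dots,a_n,g$, define
\begin{equation}\label{eq:TF}
T_Fg(x)=\sum_{\eta\in\Lambda^{n+1}}F(z(\eta))\,\hat a_n(\xi_n)\cdots\hat a_1(\xi_1)\,
\hat g(\eta_0)\,\ee^{\ii\eta_n\cdot x}.
\end{equation}
Here and below, \emph{a symbol is read as zero if one of its arguments is the direction of a
vanishing vector.}

We separate variables in the manner of Coifman--Meyer~\cite{CM}. Extend $F$ to a smooth function
on $(\R^d)^{2n+1}$ that is $2\pi$-periodic in each coordinate. Then
$F=\sum_\nu c_\nu\ee^{\ii\nu\cdot z}$ with rapidly decreasing $c_\nu$. For a single exponential,
the operator~\eqref{eq:TF} is a word of length $n+1$,
\begin{equation}\label{eq:chain}
m_n(D)\,b_n\,m_{n-1}(D)\cdots b_1\,m_0(D),\qquad b_k=m_k'(D)a_k ,
\end{equation}
whose directional symbols have norms $[m_k]$ and $[m'_k]$ growing polynomially in $\nu$.
By~\eqref{eq:Mikhlin} and H\"older's inequality, the series defines a tame operator $T_F$ for
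arbitrary fields $a_k$, and it converges in the norms~\eqref{eq:opnorm}. For the same reason, all
multilinear operators below are continuous in $(a_1,\dots,a_n,g)$ with respect to $L^p$-norms for
large finite $p$. Identities between their symbols therefore imply identities between the
operators.

We call $F$ \emph{reducible} if $T_F\in\overline{\cW_{n,r+2}}$ for all $r$ and all
$a_1,\dots,a_n\in\cR_r$. A point of $\Omega_n$ is \emph{good} if it has a neighborhood such that
every $F$ supported there is reducible. Points outside $Z_n$ are good. By a partition of unity,
$F$ is reducible if its support consists of good points. Our aim is to show that all points of
$\Omega_5$ are good.

We write $s\parallel y$ if $s$ and $y$ are linearly dependent, so opposite vectors count as
parallel. For unit vectors $s\nparallel y$, the vector
\begin{equation}\label{eq:dual}
w(s,y)=\frac{s-(s\cdot y)y}{1-(s\cdot y)^2}\qquad\text{satisfies}\qquad
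w(s,y)\cdot s=1,\quad w(s,y)\cdot y=0 .
\end{equation}
On the open set
\[
O_n=\{z\in\Omega_n\mid y_0\nparallel s_1,\ y_k\nparallel s_k\text{ for }2\le k\le n\},
\]
the directions determine a generic path up to scaling, because
\[
|\xi_1|=w(s_1,y_0)\cdot\eta_1\qquad\text{and}\qquad
|\xi_k|=-w(s_k,y_k)\cdot\eta_{k-1}\quad(2\le k\le n).
\]
Starting from $\eta_1=y_1$, these formulas define a smooth map $H_n$ on $O_n$ with
\begin{equation}\label{eq:shape}
H_n(z(\eta))=\eta/|\eta_1| .
\end{equation}
For $z\in Z_n\cap O_n$, we call the path $\eta=H_n(z)$ the \emph{shape} of $z$, and we speak of
its nodes and steps as those of $z$. By continuity, $\eta_k=|\eta_k|y_k$ and $\xi_k=|\xi_k|s_k$.
Some of these vectors may vanish, in which case $z$ still records a direction for them. The point
$z\in Z_n\cap O_n$ is \emph{regular} if its inner nodes $\eta_1,\dots,\eta_{n-1}$ are nonzero.

\subsection{Three reduction principles}

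The following lemmas are proved in Appendix~\ref{apx:reduction}. Step $k$ is called
\emph{transversal} at $z$ if $s_k\nparallel y_{k-1}$ and $s_k\nparallel y_k$. The first lemma uses
the cancellation behind Cotlar's identity for the Hilbert transform~\cite{Cotlar}.

\begin{lem}[Transversality]\label{lem:trans}
Let $1\le k\le n$, and let $U\subseteq\Omega_n$ be open and invariant under changes of $y_{k-1}$
and $y_k$. If all points of $U$ at which step $k$ is transversal are good, then all points of $U$
are good.
\end{lem}

The second lemma replaces two steps by their sum.

\begin{lem}[Merging]\label{lem:merge}
Let $n\ge3$, and let $z^*$ be regular with shape $\eta^*$. Let $j\ne l$ be such that
$\zeta^*=\xi_j^*+\xi_l^*\ne0$, and suppose that
\begin{equation}\label{eq:mergeable}
s_j^*\nparallel s_l^*\qquad\text{or}\qquad\xi_j^*\ne0\text{ and }\xi_l^*\ne0 .
\end{equation}
Arrange $\zeta^*$ and the remaining steps in any order to form a path with $n-1$ steps from
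$\eta_0^*$ to $\eta_n^*$. Suppose that its inner nodes are nonzero and that its directions form a
point of $O_{n-1}$, where the end nodes and the remaining steps keep the directions recorded in
$z^*$. Then $z^*$ is good.
\end{lem}

The third lemma treats two vanishing steps. It is modeled on the fact that Toeplitz operators with
analytic symbols multiply like their symbols~\cite{BH}.

\begin{lem}[Shifting]\label{lem:shift}
Let $z^*$ be regular, with all nodes nonzero. Suppose that $\xi_j^*=\xi_l^*=0$ for some $j\ne l$,
and that there is a vector $w\perp y_j^*$ with $w\cdot s_j^*>0$ and $w\cdot s_l^*>0$. If all points
of $Z_n$ near $z^*$ whose $l$-th step is nonzero are good, then $z^*$ is good.
\end{lem}

\subsection{Every path with five steps can be shortened}

\begin{lem}\label{lem:three}
Every point of $\Omega_3$ at which $s_1,s_2,s_3$ are not all parallel is good.
\end{lem}

\begin{proof}
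Let $U_0$ be the set of these points, $U_1=U_0\cap\{y_0\nparallel s_1\}$ and
$U_2=U_1\cap\{y_3\nparallel s_3\}$. We show that a point $z\in U_2\cap Z_3$ at which step $2$ is
transversal is good. Lemma~\ref{lem:trans}, applied in turn to $(U_2,k=2)$, $(U_1,k=3)$ and
$(U_0,k=1)$, then gives the claim.

Such a point lies in $O_3$. It is regular, because $\eta_1=y_1\nparallel s_2$ implies
$\eta_2\ne0$. To apply Lemma~\ref{lem:merge}, we need two steps that satisfy~\eqref{eq:mergeable}
and have a nonzero sum $\zeta$, and an order such that
\begin{equation}\label{eq:order}
\text{the first new step direction is not parallel to $y_0$, and the second is not parallel to
$y_3$.}
\end{equation}
The new inner node is $\eta_0+\zeta$ or $\eta_3-\zeta$, so it is nonzero by~\eqref{eq:order}.

\emph{Case 1: no step vanishes.} If $y_0\nparallel y_2$, then
$\xi_1+\xi_2=\eta_2-\eta_0\nparallel y_0$, and we use $(\xi_1+\xi_2,\xi_3)$. If
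$y_1\nparallel y_3$, we use $(\xi_1,\xi_2+\xi_3)$ in the same way. Otherwise
$y_0\parallel\eta_2$ and $y_3\parallel\eta_1$, say $\eta_0=\alpha\eta_2$ and
$\eta_3=\beta\eta_1$. The nodes $\eta_1$ and $\eta_2$ are linearly independent, since step $2$ is
nonzero and transversal. Hence $y_0\nparallel y_3$. It now suffices to find one step that is
parallel to neither $\eta_1$ nor $\eta_2$, such that the other two have a nonzero sum: this sum
can be placed at one of the two ends. The step $\xi_2=\eta_2-\eta_1$ qualifies unless
\[
\xi_1+\xi_3=(1+\beta)\eta_1-(1+\alpha)\eta_2=0 .
\]
In that case $\alpha=\beta=-1$, and $\xi_1=\eta_1+\eta_2$ qualifies, because
$\xi_2+\xi_3=-2\eta_1$.

\emph{Case 2: some, but not all, steps vanish.} There are $j$ and $l$ with $\xi_j=0$,
$\xi_l\ne0$ and $s_j\nparallel s_l$, for otherwise all three directions would be parallel. We
merge these steps and put the sum in the place of $\xi_l$. The new step directions are the $s_k$
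with $k\ne j$, in their original order. For $j=2$, condition~\eqref{eq:order} holds since
$z\in U_2$. For $j=1$ we use in addition $y_0=y_1\nparallel s_2$, and for $j=3$ we use
$y_3=y_2\nparallel s_2$.

\emph{Case 3: all steps vanish.} All nodes equal $y_0$, and the projections of $s_1,s_2,s_3$ onto
$y_0^\perp$ are nonzero. Three nonzero vectors cannot point in pairwise opposite directions, so
two of the projections, with indices $j$ and $l$, do not. The sum $w$ of their normalizations
satisfies $w\cdot s_j>0$ and $w\cdot s_l>0$. Nearby points of $Z_3$ with $\xi_l\ne0$ are good by
Cases 1 and 2, so Lemma~\ref{lem:shift} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
We first show that a point of $\Omega_5$ at which $s_1,\dots,s_5$ are not all parallel is good.
Some three consecutive directions are not all parallel. If $F$ is supported near the point, then
$F=\psi F$ with a cutoff $\psi(s_i,s_{i+1},s_{i+2})$ supported where these three are not all
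parallel. We expand $F$ into exponentials. Each term of $\psi F$ gives an operator
$W_2T_{F'}W_1$. Here $F'\in C^\infty(\Omega_3)$ is reducible by Lemma~\ref{lem:three}, and
$W_1,W_2$ are words of total length two with coefficients in $\cR_{r+1}$. Hence $F$ is reducible.

Next, let $U_k=\{z\in\Omega_5\mid y_i\nparallel s_i\text{ for all }i>k\}$, and let $V$ be the open
set of points of $U_1$ at which step $1$ is transversal. We claim that all points of $V$ are good.
It remains to consider $z\in V\cap Z_5$ with all $s_k\in\{s,-s\}$ for some $s$. All nodes of $z$
have the same nonzero projection onto $s^\perp$. We use induction on the number of vanishing
steps. Sort the five steps by the sign of $s_k$ and by whether they vanish. Two steps $j$ and $l$
fall into the same of these four classes.
\begin{itemize}
\item If both are nonzero, we merge them. Their sum is nonzero, and all nodes of the new path have
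the same nonzero projection onto $s^\perp$ as before. Thus Lemma~\ref{lem:merge} applies.
\item If both vanish, consider the nearby points of $Z_5$ with $\xi_l\ne0$. They lie in $V$ and
have fewer vanishing steps. They are good by the first paragraph or by the induction hypothesis.
Thus Lemma~\ref{lem:shift} applies with $w=w(s_j,y_j)$.
\end{itemize}
This proves the claim. Lemma~\ref{lem:trans}, applied to $(U_k,k)$ for $k=1,\dots,5$ in turn,
shows that all points of $U_5=\Omega_5$ are good. So every $F\in C^\infty(\Omega_5)$ is reducible.

Finally, take a word of length six with coefficients in $\cR_r$. Split each multiplier into
$m(0)\Pi$ and a multiplier whose symbol vanishes at the origin. The term without $\Pi$ has the
form $a_6T_Fa_0$ and lies in $\overline{\cW_{5,r+2}}$. All other terms lie in $\cW_{5,r+1}$,
because
\begin{equation}\label{eq:mean}
m(D)\,a\,\Pi=\big(m(D)a\big)\,\Pi\qquad\text{and}\qquad\Pi\,a\,m(D)=\Pi\,\big(m(-D)a\big),
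\end{equation}
where the fields in parentheses act by multiplication.
\end{proof}

\section{Laminates that require depth}\label{sec:lower}

\subsection{Fourier multipliers on separated scales}

Let $\T=\R/2\pi\Z$, and fix normals $n_1,\dots,n_N$ among the coordinate vectors $e_1$ and $e_2$.
A sequence of tuples $(\lambda_1^p,\dots,\lambda_N^p)\in\Lambda^N$ is \emph{separating} if, as
$p\to\infty$,
\[
|\lambda_1^p|\to\infty,\qquad|\lambda_{i+1}^p|/|\lambda_i^p|\to\infty,\qquad
(\lambda_i^p)^\circ\to n_i .
\]
For a function $V(x,t_1,\dots,t_N)$ on $Y\times\T^N$, put
$V^p(x)=V(x,\lambda_1^p\cdot x,\dots,\lambda_N^p\cdot x)$. We use a version of strong multiscale
convergence, cf.\ Allaire--Briane~\cite{AB}. For $v^p\in L^2(Y)$ and $V\in L^2(Y\times\T^N)$, we
write $v^p\msto V$ if for every $h>0$ there is a continuous function $P$ with
\[
\|V-P\|_{L^2}<h\qquad\text{and}\qquad\limsup_{p\to\infty}\|v^p-P^p\|_{L^2}<h .
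\]
We have $\langle P^p\rangle\to\langle P\rangle$ for trigonometric polynomials, hence for
continuous functions, and hence, by bounding from above and below, for Riemann integrable
functions. It follows that the convergence $\msto$ is linear, is preserved by Lipschitz maps and
implies the convergence of inner products. Moreover, $b\msto b$ for a fixed $b\in L^2(Y)$, and
$V^p\msto V$ if $V$ is a finite linear combination of indicator functions of boxes.

Every $V$ has a unique orthogonal decomposition $V=\sum_{i=0}^N\Delta_iV$, where $\Delta_0V$
depends on $x$ only, and where $\Delta_iV$ depends on $(x,t_1,\dots,t_i)$ only and has zero mean
in $t_i$. We call $\Delta_iV$ the \emph{component at $t_i$}. The symbols of an FNO need not have
any regularity. Still, the scales can be chosen so that they act on these components separately.

\begin{lem}\label{lem:ramsey}
Given finitely many bounded matrix-valued symbols on $\Lambda$, there is a separating sequence
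with the following property. For each of the symbols $K$, there are bounded Fourier multipliers
$K^0$ in the variable $x$ and $K^i$ in the variables $(x,t_i)$ such that
\begin{equation}\label{eq:limit}
v^p\msto V\qquad\text{implies}\qquad K(D)v^p\msto\sum_{i=0}^NK^i\Delta_iV .
\end{equation}
For $K=\hat\Gamma$, one may take $K^0=\Gamma$ and $K^i=\hat\Gamma(n_i)$.
\end{lem}

The proof uses Ramsey theory and is given in Appendix~\ref{apx:ramsey}.

\subsection{Two hierarchical laminates}

Start from two materials. Laminate them once across and once along the load, and repeat this
procedure with the two resulting composites. See Milton~\cite[Ch.~9]{Milton} for hierarchical
laminates in general. The way in which this recursion hides information is adapted from examples
of stochastic processes that a given number of nested conditional expectations cannot distinguish,
due to Hoover--Keisler~\cite{HK}, see also Bartl et al.~\cite{BBP}.

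Let $n\ge1$ and $N=2n+1$. We name the variables $t_1,\dots,t_N$, in this order,
\[
\varphi_0,\ \varphi_1,\psi_1,\ \dots,\ \varphi_n,\psi_n ,
\]
and assign the normal $e_1$ to each $\varphi_i$ and the normal $e_2$ to each $\psi_i$. Let
$\chi=1$ on $[0,\pi)$ and $\chi=-1$ on $[\pi,2\pi)$. For an initial sign
$\varsigma_0\in\{1,-1\}$, define
\begin{equation}
\theta_i=\begin{cases}\psi_i,&\varsigma_{i-1}=1,\\ \varphi_i,&\varsigma_{i-1}=-1,\end{cases}
\qquad\varsigma_i=\chi(\theta_i),\qquad1\le i\le n .
\end{equation}
For either initial sign, $\varphi_0,\theta_1,\dots,\theta_n$ are independent and uniformly
distributed. Put $\mu_0=\sqrt\kappa$ and $\mu_{j+1}=(\mu_j+\mu_j^{-1})/2$. Each step squares the
quotient $(\mu_j-1)/(\mu_j+1)$, so that
\begin{equation}\label{eq:newton}
\frac{\mu_n-1}{\mu_n+1}=\rho^{2^n}.
\end{equation}
For $0\le i\le n$, let $A_i=1$ where $\chi(\varphi_0)=1$, and let $A_i=(\mu_{n-i})^{\varsigma_i}$
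elsewhere. We consider the inputs
\begin{equation}\label{eq:inputs}
\beps=\eps_0\,e_1\otimes e_1,\qquad\C^p=\sqrt{\alpha_-\alpha_+}\;A_n^p\,\mathrm{Id},
\end{equation}
where, as above, the superscript $p$ denotes evaluation along the separating sequence. The three
phases are the multiples $\alpha_-$, $\sqrt{\alpha_-\alpha_+}$ and $\alpha_+$ of the identity. We
test strain fields against $X=\chi(\varphi_0)\,e_1\otimes e_1$, which has pointwise norm one.

\begin{lem}\label{lem:exact}
Along a sequence provided by Lemma~\ref{lem:ramsey} for symbols that include $\hat\Gamma$,
\[
\big\langle X^p:\nabla^s\cS(\beps,\C^p)\big\rangle\to\varsigma_0\,\eps_0\,\rho^{2^n}.
\]
\end{lem}

\begin{proof}
Define
\[
S_0=1+\varsigma_0\,\rho^{2^n}\chi(\varphi_0),\qquad
S_i=\begin{cases}S_{i-1},&\varsigma_{i-1}=1,\\ S_{i-1}A_{i-1}/A_i,&\varsigma_{i-1}=-1.\end{cases}
\]
By~\eqref{eq:newton}, the product $A_0S_0$ is constant. Where $\varsigma_{i-1}=1$, the mean of
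$A_i$ over $\psi_i$ is $A_{i-1}$. Where $\varsigma_{i-1}=-1$, the mean of $1/A_i$ over $\varphi_i$
is $1/A_{i-1}$. Hence $S_i-S_{i-1}$ is a component at $\varphi_i$, and $A_iS_i-A_{i-1}S_{i-1}$ is
a component at $\psi_i$. By~\eqref{eq:Gamma}, we have $\hat\Gamma(e_1)\beps=\beps$ and
$\hat\Gamma(e_2)\beps=0$. Lemma~\ref{lem:ramsey} therefore gives
\[
\tilde\gamma^p:=\Gamma(S_n^p\,\beps)\msto(S_n-1)\,\beps\qquad\text{and}\qquad
\Gamma(A_n^pS_n^p\,\beps)\msto0 .
\]
Thus $\beps+\tilde\gamma^p-S_n^p\beps\to0$ and $\Gamma\C^p(\beps+\tilde\gamma^p)\to0$ in $L^2$.
By~\eqref{eq:residual}, we get $\nabla^s\cS(\beps,\C^p)\msto(S_n-1)\beps$. Only the component
$(S_0-1)\beps$ contributes to the inner product with $X$.
\end{proof}

\subsection{What the network sees}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\cF$ be given by~\eqref{eq:FNO}, and put $n=L+1$. Apply Lemma~\ref{lem:ramsey} to
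$K_1,\dots,K_L$, to $\hat\Gamma$ and to the bounded symbol of $\nabla^sQ(D)$. We use the same
separating sequence for both signs $\varsigma_0$. We claim that the layers of the network for the
inputs~\eqref{eq:inputs} satisfy
\begin{equation}\label{eq:blind}
v_\ell^p\msto\Psi_\ell(x,\varphi_0,\theta_{n-\ell},\dots,\theta_n),\qquad0\le\ell\le L,
\end{equation}
with square integrable functions $\Psi_\ell$ that are the same for both signs.

This holds for $\ell=0$, because $A_n$ is a function of $\chi(\varphi_0)$ and $\chi(\theta_n)$.
Assume~\eqref{eq:blind} for some $\ell\le L$, and put $j=n-\ell\ge1$. Decompose
\[
\Psi_\ell=\bar\Psi(x)+\Psi^0(x,\varphi_0)
+\sum_{i=j}^n\Psi^i(x,\varphi_0,\theta_j,\dots,\theta_i),
\]
where each term except $\bar\Psi$ has zero mean in its last argument. As a function on
$Y\times\T^N$, the term with index $i\ge j$ equals
\[
\mathbf 1_{\{\varsigma_{i-1}=-1\}}\Psi^i(\dots,\varphi_i)
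+\mathbf 1_{\{\varsigma_{i-1}=1\}}\Psi^i(\dots,\psi_i).
\]
Apart from $x$, the omitted arguments and $\varsigma_{i-1}$ depend only on variables preceding
$\varphi_i$. So these two summands are the components at $\varphi_i$ and at $\psi_i$. The
corresponding multipliers $K^{\varphi_i}$ and $K^{\psi_i}$ in~\eqref{eq:limit} act only on $x$ and
on the last argument. They turn the term into
\begin{equation}\label{eq:step}
\mathbf 1_{\{\varsigma_{i-1}=-1\}}(K^{\varphi_i}\Psi^i)(\dots,\theta_i)
+\mathbf 1_{\{\varsigma_{i-1}=1\}}(K^{\psi_i}\Psi^i)(\dots,\theta_i).
\end{equation}
The images of $\bar\Psi$ and $\Psi^0$ are functions of $(x,\varphi_0)$ that do not depend on
$\varsigma_0$.

If $\ell<L$, then $i\ge j\ge2$ and $\varsigma_{i-1}=\chi(\theta_{i-1})$. Hence~\eqref{eq:step} is
a function of $(x,\varphi_0,\theta_{j-1},\dots,\theta_n)$ that is the same for both signs. Adding
the bias and applying the activation preserves this form. This proves~\eqref{eq:blind}.

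For $\ell=L$, we apply the same computation to $\nabla^sQ(D)$. The terms~\eqref{eq:step} have zero
mean in $\theta_i$ and are orthogonal to $X$. Therefore
$\langle X^p:\nabla^s\cF(\beps,\C^p)\rangle$ converges to a number $J$ that does not depend on
$\varsigma_0$. By Lemma~\ref{lem:exact} and the Cauchy--Schwarz inequality,
\[
\err(\cF)\ge\max_{\varsigma_0=\pm1}\big|J-\varsigma_0\,\eps_0\,\rho^{2^n}\big|
\ge\eps_0\,\rho^{2^{L+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
For $\kappa\ge2$, we have $2/\sqrt\kappa\le\ln(1/\rho)\le4/\sqrt\kappa$. If $\err(\cF)\le\delta$,
then~\eqref{eq:lower} gives $2^{L+3}\ge\sqrt\kappa\ln(\eps_0/\delta)$. Conversely, put
$B=\sqrt\kappa\ln(2\sqrt\kappa\,\eps_0/\delta)\ge2$ and $L=\lfloor10\log_2B\rfloor\ge10$. Then
$2^{L/10}\ge B/2$, and the right-hand side of~\eqref{eq:upper} is at most
$2\sqrt\kappa\,\eps_0\exp(-B/\sqrt\kappa)=\delta$.
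\end{proof}

\section{Conclusions}

An FNO that is accurate on all microstructures needs a depth of order
$\log\kappa+\log\log(1/\delta)$, and this depth suffices. We close with three observations.
\begin{enumerate}
\item The theorem is compatible with the $\sqrt\kappa$ bound for gradient methods. Such a method
improves one strain field. The channels of our network store the coefficients of an operator, and
they are multiplied with each other.
\item A wide layer performs many Fourier transforms in parallel. How large the width has to be at
the optimal depth remains open, and so does the question whether the total number of transforms
can be reduced.
\item The leading constants in~\eqref{eq:depth} differ by a factor of ten. We have not determined
the sharp constant.
\end{enumerate}

\appendix

\section{Emulating fields by ReLU layers}\label{apx:relu}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
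Consider ReLU FNOs whose symbols have Mikhlin entries. Their channels are fields. Let $\cN_\ell$
be the closure of the set of complex linear combinations of the channels of $v_\ell$, taken over
all such networks. Networks can be run in parallel, so $\cN_\ell$ is a vector space. The space
$\cN_0$ contains the generators of $\cR_0$. It therefore suffices to show that $\cN_{\ell+1}$
contains the algebra generated by
\[
\mathcal V=\operatorname{span}\{m(D)f\mid f\in\cN_\ell,\ m\text{ a Mikhlin symbol}\}.
\]
The space $\mathcal V$ is invariant under complex conjugation. By polarization, the algebra is
spanned by the powers $g^j$ of real elements $g\in\mathcal V$. By~\eqref{eq:Mikhlin}, such a $g$
is a limit of real fields of the form $K(D)v_\ell$. A continuous piecewise affine function
$\phi:\R\to\R$ with finitely many pieces is Lipschitz continuous and is a linear combination of
ReLUs of affine functions. Hence $\phi(g)\in\cN_{\ell+1}$.

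Given $h>0$, let $\phi$ interpolate $t^j$ on $[-1/h,1/h]$ with error at most $h$, and continue it
by constants. Then $|\phi(t)-t^j|\le h(1+|t|^{j+1})$ on $\R$. So $\phi(g)\to g^j$ as $h\to0$ in
every norm $\|\cdot\|_p$.
\end{proof}

\section{Arguments for the reduction principles}\label{apx:reduction}

\subsection{A cutoff estimate}

Fix $\vartheta\in C_c^\infty(\R^d)$ with $\vartheta=1$ near the origin.

\begin{lem}\label{lem:cutoff}
Let $v(z)$ be one of the vectors $y_k-s_k$, $y_{k-1}+s_k$ and $y_k-y_{k-1}$. Let $F=v\cdot F_1$
with a smooth vector-valued function $F_1$, and put $F_h=(1-\vartheta(v/h))F$. Then
$T_{F_h}\to T_F$ as $h\to0$. In particular, $F$ is reducible if all $F_h$ are.
\end{lem}

\begin{proof}
By Fourier inversion, there is a vector-valued Schwartz function $\phi$ with
\[
F-F_h=h\int_{\R^d}\ee^{\ii\tau\cdot v/h}\,\phi(\tau)\cdot F_1\,d\tau .
\]
We expand $F_1$ into exponentials $\ee^{\ii\nu\cdot z}$. Let $p>8d$ and
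$\|g\|_{L^p}=\|\tilde g\|_{L^p}=1$. For the word $W$ in~\eqref{eq:chain} that belongs to one
exponential, we have $\langle\tilde g\,Wg\rangle=\langle f_1f_2f_3\rangle$ with
\[
f_1=m_{k-1}(D)b_{k-1}\cdots m_0(D)g,\qquad f_2=b_k,\qquad
f_3=m_k(-D)b_{k+1}\cdots m_n(-D)\tilde g .
\]
The $L^{8d}$-norms of these functions grow at most polynomially in $\nu$, uniformly in the input.
The factor $\ee^{\ii\tau\cdot v/h}$ applies a multiplier with symbol
$\ee^{\pm\ii\tau\cdot\xi^\circ/h}$ to two of the three functions. This multiplier has norm at most
$1$ on $L^2$, and at most $C(1+|\tau|/h)^d$ on $L^4$ by~\eqref{eq:Mikhlin}. Riesz--Thorin
interpolation with parameter $1/(4d)$ bounds its norm on $L^q$ by $C(1+|\tau|/h)^{1/4}$, where
$2/q+1/(8d)=1$. Since $q\le4\le8d$, H\"older's inequality and summation over $\nu$ give
\[
\|T_F-T_{F_h}\|_{(p)}\le C\,h\int_{\R^d}|\phi(\tau)|\,(1+|\tau|/h)^{1/2}\,d\tau=O(h^{1/2}).
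\qedhere
\]
\end{proof}

\subsection{Transversality}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
A function that does not depend on one of the variables $y_i$ is reducible. Indeed, it can be
expanded into words~\eqref{eq:chain} with $m_i(D)=\mathrm{Id}-\Pi$. The term with the identity has
length $n$, and the term with $\Pi$ is shortened by~\eqref{eq:mean}.

Let $F$ be supported in $U$. Subtract the reducible function that is obtained from $F$ by
substituting $s_k$ for $y_k$. By the fundamental theorem of calculus, applied to a smooth
extension of $F$, the difference has the form $(y_k-s_k)\cdot F_1$. By Lemma~\ref{lem:cutoff}, we
may thus assume that $F$ vanishes for $|y_k-s_k|<h_1$, with some $h_1>0$. Next we substitute
$-s_k$ for $y_{k-1}$, subtract and cut off in the same way. This preserves the first property, so
we may assume in addition that $F$ vanishes for $|y_{k-1}+s_k|<h_2$. The support stays in $U$,
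because $U$ is invariant under changes of $y_{k-1}$ and $y_k$.

Let $z\in Z_n$ lie in the support. Normalizing the relation $\eta_k=\eta_{k-1}+\xi_k$ and passing
to the limit, we find
\[
c_1y_k=c_2y_{k-1}+c_3s_k\qquad\text{with }c_1,c_2,c_3\ge0\text{ not all zero}.
\]
Hence $y_{k-1}=s_k$ implies $y_k=s_k$, and $y_k=-s_k$ implies $y_{k-1}=-s_k$. Both conclusions
have been excluded. So step $k$ is transversal at $z$. The support therefore consists of good
points, and $F$ is reducible.
\end{proof}

\subsection{Merging}

We first show that the coefficient of a merged step can be computed with two layers. This is the
only place where symbols that are not directional are needed.

\begin{lem}\label{lem:bilinear}
Let $\mathcal K$ be a compact set of points $(u,u',s,s')\in(\R^d)^2\times(S^{d-1})^2$. Suppose
that $s\nparallel s'$ on all of $\mathcal K$, or that $u\ne0$ and $u'\ne0$ on all of
$\mathcal K$. For every smooth function $B$ supported in $\mathcal K$, there are Mikhlin symbols,
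vanishing at the origin, such that
\begin{equation}\label{eq:bilinear}
B\left(\frac{\xi}{|\zeta|},\frac{\xi'}{|\zeta|},\xi^\circ,\xi'^\circ\right)
=\sum_im_i(\zeta)\,m_i'(\xi)\,m_i''(\xi'),\qquad
\sum_i[m_i][m_i'][m_i'']\le C\|B\|_{C^M},
\end{equation}
whenever $\xi$, $\xi'$ and $\zeta=\xi+\xi'$ are nonzero. The numbers $C$ and $M$ depend only on
$\mathcal K$.
\end{lem}

\begin{proof}
In the first case, put $s=\xi^\circ$, $s'=\xi'^\circ$ and $y=\zeta^\circ$. For $s\nparallel s'$,
formula~\eqref{eq:dual} gives $\xi/|\zeta|=(w(s,s')\cdot y)s$ and
$\xi'/|\zeta|=(w(s',s)\cdot y)s'$. The left-hand side of~\eqref{eq:bilinear} is thus a smooth
function of $(s,s',y)$, and we expand it into exponentials.

In the second case, choose $R\ge1$ with $1/R\le|u|,|u'|\le R$ on $\mathcal K$, and choose
$\lambda>4R^2$. Let $\psi$ be smooth, supported in the ball of radius $1/(2R)$, with $\psi(0)=1$.
The function
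\[
B^\sharp(t,t',s,s',y)=\sum_{j,j'\in\Z}B(u_j,u'_{j'},s,s')\,\psi(u_j+u'_{j'}-y),
\qquad u_j=\lambda^{-j}\ee^ts,\quad u'_{j'}=\lambda^{-j'}\ee^{t'}s',
\]
is smooth and $\ln\lambda$-periodic in $t$ and $t'$. We evaluate it at $\ee^ts=\xi/|\zeta|$,
$\ee^{t'}s'=\xi'/|\zeta|$ and $y=\zeta^\circ$. The term $j=j'=0$ is the left-hand side
of~\eqref{eq:bilinear}.

All other terms vanish. Indeed, for a nonzero term, the three vectors $u_j$, $u'_{j'}$ and $-y$
have lengths in $[1/R,R]$, their sum has length at most $1/(2R)$, and
$\lambda^ju_j+\lambda^{j'}u'_{j'}-\lambda^0y=0$. Divide this identity by the largest of the three
powers. The vectors that carry this power then have a sum of length at most
$2R/\lambda<1/(2R)$. This is impossible for a single vector. It is also impossible for two
vectors, since the third would be shorter than $1/R$. So $j=j'=0$.

We expand $B^\sharp$ into a Fourier series in $(t,t')$ and into exponentials in $(s,s',y)$. Each
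term is a product of three symbols of the form $|\xi|^{\ii\tau}\ee^{\ii\nu\cdot\xi^\circ}$,
evaluated at $\zeta$, $\xi$ and $\xi'$. Their Mikhlin norms grow polynomially in $(\tau,\nu)$,
which gives~\eqref{eq:bilinear}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
For any path $\eta$, put $\zeta=\xi_j+\xi_l$, and let $\eta'$ be the path with $n-1$ steps that is
formed as in the statement. If $\eta'$ is generic and $\xi_j,\xi_l\ne0$, define
\[
\pi(\eta)=\left(z(\eta');\ \frac{\xi_j}{|\zeta|},\frac{\xi_l}{|\zeta|},
\xi_j^\circ,\xi_l^\circ\right).
\]
Let $\pi^*$ be the corresponding point for $\eta^*$, with the directions recorded in $z^*$. We
make two observations.
\begin{enumerate}[(a)]
\item If $\eta$ is generic and $z(\eta)\to z^*$, then $\pi(\eta)$ is eventually defined and tends
to $\pi^*$. Indeed, $\eta/|\eta_1|\to\eta^*$ by~\eqref{eq:shape}, and $\zeta^*$ and the inner
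nodes of $(\eta^*)'$ are nonzero.
\item There is a smooth map $\Theta$ from a neighborhood of $\pi^*$ to $\Omega_n$ such that $\eta$
is generic and $z(\eta)=\Theta(\pi(\eta))$ whenever $\pi(\eta)$ lies in this neighborhood.

To see this, note that $H_{n-1}$ expresses $\eta'/|\eta_1'|$ as a smooth function of $\pi(\eta)$.
By (a) and continuity, its value at $\pi^*$ is a positive multiple of $(\eta^*)'$. So
$\zeta/|\eta'_1|$ stays away from zero, and its length is smooth. Multiplying $\xi_j/|\zeta|$ and
$\xi_l/|\zeta|$ by this length, we obtain $\eta/|\eta_1'|$ as a smooth function of $\pi(\eta)$,
whose value at $\pi^*$ is a positive multiple of $\eta^*$. Since $z^*$ is regular, the inner nodes
of $\eta$ are nonzero and have smooth directions. The directions of the end nodes and of all steps
are entries of $\pi(\eta)$.
\end{enumerate}
Let $\psi$ be a cutoff that equals one near $\pi^*$ and is supported in the neighborhood from (b).
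By~\eqref{eq:mergeable}, we can arrange that its support lies in $\Omega_{n-1}\times\mathcal K$
with $\mathcal K$ as in Lemma~\ref{lem:bilinear}. By (a), if $F$ is supported close enough to
$z^*$, then $F(z(\eta))\ne0$ implies $\psi(\pi(\eta))=1$. Together with (b), this gives
\[
F(z(\eta))=\Phi(\pi(\eta))\quad\text{for all paths }\eta,\qquad\text{where }
\Phi=\psi\cdot(F\circ\Theta).
\]
We expand $\Phi=\sum_\nu\ee^{\ii\nu\cdot z'}B_\nu$ in the variable $z'\in\Omega_{n-1}$. The
functions $B_\nu$ are supported in $\mathcal K$, and each of their $C^M$-norms decreases rapidly
in $\nu$. By Lemma~\ref{lem:bilinear}, the operator $T_F$ is an absolutely convergent series of
words of length $n$. The coefficient that belongs to the step $\zeta$ has the form
\[
m(D)\big(m'(D)a_j\cdot m''(D)a_l\big)\in\cR_{r+2},
\]
and the other coefficients lie in $\cR_{r+1}$. Hence $F$ is reducible.
\end{proof}

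\subsection{Shifting}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The nodes $\eta_{k-1}^*$ and $\eta_k^*$ have the same projection onto $(s_k^*)^\perp$. Since
$z^*\in O_n$ and all nodes are nonzero, this projection is nonzero. So every step is transversal
at $z^*$.

For a path $\eta$, let $\tilde\eta$ be the path with the same end nodes and the same steps, except
that $\tilde\xi_j=\xi_j+\xi_l$ and $\tilde\xi_l=0$. Each difference $\tilde\eta_k-\eta_k$ equals
$0$ or $\pm\xi_l$. Put
\[
\tilde z(\eta)=(\tilde\eta_0^\circ,\dots,\tilde\eta_n^\circ,\xi_1^\circ,\dots,\xi_n^\circ),
\]
and let $\tilde T_F$ be the operator~\eqref{eq:TF} with $\tilde z$ in place of $z$. For an
exponential, it is the word~\eqref{eq:chain} with $b_j$ replaced by $b_jb_l$ and $b_l$ replaced by
$1$. The multipliers $m_l(D)$ and $m_{l-1}(D)$ then combine into one. Hence
$\tilde T_F\in\overline{\cW_{n,r+1}}$ for every $F$, and it remains to treat $T_F-\tilde T_F$.

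We claim that $\tilde z(\eta)\to z^*$ implies that $\eta$ is eventually generic and that
$z(\eta)\to z^*$. For $k\ne j,l$, comparing the projections onto $\xi_k^\perp$ and using
transversality gives
\begin{equation}\label{eq:ratios}
|\tilde\eta_k|/|\tilde\eta_{k-1}|\to|\eta_k^*|/|\eta_{k-1}^*| .
\end{equation}
For $k=l$, both sides equal one. For $k=j$, the directions of both nodes tend to $y_j^*\perp w$.
So, with some $c>0$,
\[
c\,(|\xi_j|+|\xi_l|)\le w\cdot(\xi_j+\xi_l)=w\cdot(\tilde\eta_j-\tilde\eta_{j-1})
=o(|\tilde\eta_j|+|\tilde\eta_{j-1}|).
\]
Thus~\eqref{eq:ratios} holds for $k=j$ as well, and $|\xi_l|=o(|\tilde\eta_1|)$. It follows that
$\tilde\eta/|\tilde\eta_1|$ and $\eta/|\tilde\eta_1|$ both tend to $\eta^*$, which proves the
claim.

Let $V\subseteq O_n$ be a small neighborhood of $z^*$ on which the hypothesis of the lemma holds.
Let $\psi$ be a cutoff that is supported in $V$ and equals one near $z^*$. By the claim, if $F$ is
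supported close enough to $z^*$, then the difference $F(z(\eta))-F(\tilde z(\eta))$ vanishes
unless $\eta$ is generic and $\psi(z(\eta))=1$.

For $z=z(\eta)\in V$, we may normalize $\eta=H_n(z)$. As $V$ is small, the nodes stay away from
zero along the segment from $\eta$ to $\tilde\eta$. By the fundamental theorem of calculus, the
difference equals $|\xi_l|$ times a smooth function of $z\in V$. By~\eqref{eq:dual},
\[
|\xi_l|=w(s_l,y_{l-1})\cdot\eta_l=|\eta_l|\;w(s_l,y_{l-1})\cdot(y_l-y_{l-1}).
\]
After multiplication by $\psi$, we therefore have $T_F-\tilde T_F=T_{F'}$ with
$F'=(y_l-y_{l-1})\cdot F_1$ and a smooth function $F_1$ supported in $V$. The functions $F'_h$ of
Lemma~\ref{lem:cutoff} are supported in $V\cap\{y_l\ne y_{l-1}\}$. A point of $Z_n$ in this set has
a nonzero $l$-th step and is good by hypothesis. So all $F_h'$ are reducible, and hence so are $F'$
and $F$.
\end{proof}

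\section{Choosing the scales of the laminates}\label{apx:ramsey}

We use Gallai's theorem in its finite form~\cite[Ch.~2]{GRS}, for the lattice $\Lambda\cong\Z^d$.
For every finite set $\Phi\subset\Lambda$ and every $q$, there is a finite set $B\subset\Lambda$
such that every coloring of $B$ with $q$ colors contains a monochromatic set $\lambda+r\Phi$, with
$\lambda\in\Lambda$ and an integer $r\ge1$. The way we iterate it follows the construction of
Deuber's $(m,p,c)$-sets~\cite{Deuber}.

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Fix positive integers $p$ and $q$. Call a tuple $(\lambda_1,\dots,\lambda_k)\in\Lambda^k$
\emph{$p$-separated} if $|\lambda_1|\ge p$, $|\lambda_{i+1}|\ge p|\lambda_i|$ and
$|\lambda_i^\circ-n_i|\le1/p$ for all $i$. Multiplication by a positive integer preserves this
property. We claim that, for $1\le k\le N$, there is a finite set $\mathcal X_k$ of $p$-separated
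tuples such that every coloring $c$ of $\Lambda$ with $q$ colors admits a tuple in $\mathcal X_k$
with
\begin{equation}\label{eq:mono}
c(j_1\lambda_1+\dots+j_i\lambda_i)=c(j_i\lambda_i)\qquad
\text{for all }i\le k\text{ and all integers }|j_1|,\dots,|j_i|\le p,\ j_i\ne0 .
\end{equation}
For $k=1$, any $p$-separated vector will do. Given $\mathcal X_k$, let $\Sigma$ be the finite set
of all sums $j_1\lambda_1+\dots+j_k\lambda_k$ with tuples from $\mathcal X_k$ and integers
$|j_i|\le p$. Put
\[
\Phi=\{(p!/j)\,\xi\mid\xi\in\Sigma,\ 0<|j|\le p\}.
\]
This set contains zero and a nonzero vector. Take $B$ from Gallai's theorem for $\Phi$ and
$q^{2p}$ colors. Every translate of $B$ has the same property, and the possible factors $r$ are
bounded independently of the translation. We translate $B$ so far in the direction $n_{k+1}$ that
all tuples
\[
(r\,p!\,\lambda_1,\dots,r\,p!\,\lambda_k,\lambda),\qquad
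(\lambda_1,\dots,\lambda_k)\in\mathcal X_k,\quad\lambda+r\Phi\subseteq B,
\]
are $p$-separated. These tuples form $\mathcal X_{k+1}$. Given $c$, color $\lambda$ by
$(c(j\lambda))_{0<|j|\le p}$, and choose a monochromatic set $\lambda+r\Phi\subseteq B$. Then
\[
c(j\lambda+r\,p!\,\xi)=c\big(j\,(\lambda+r(p!/j)\xi)\big)=c(j\lambda)
\qquad\text{for }\xi\in\Sigma,\ 0<|j|\le p .
\]
This gives~\eqref{eq:mono} for $i=k+1$ and any tuple from $\mathcal X_k$. Choosing this tuple for
the coloring $c(r\,p!\,\cdot)$ gives~\eqref{eq:mono} for $i\le k$. The claim follows.

We now combine the given symbols into one bounded function $K$. For each $p$, the vectors
$(K(\omega+\lambda))_{\omega\in\Lambda,\,|\omega|\le p}$, where $\lambda\in\Lambda$, range over a
bounded subset of a finite-dimensional space. Partition it into finitely many cells of diameter at
most $1/p$, and color $\lambda$ by the cell of its vector. The claim provides a $p$-separated
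tuple $(\lambda_1^p,\dots,\lambda_N^p)$. By a diagonal argument, we pass to a subsequence along
which the limits
\[
K^i(\omega,j)=\lim_{p\to\infty}K(\omega+j\lambda_i^p)
\]
exist for all $\omega\in\Lambda$, $j\in\Z$ and $1\le i\le N$. By~\eqref{eq:mono},
\[
K(\omega+j_1\lambda_1^p+\dots+j_i\lambda_i^p)\to K^i(\omega,j_i)\qquad\text{whenever }j_i\ne0 .
\]
With $K^0=K(D)$, this proves~\eqref{eq:limit} for $v^p=V^p$ and a trigonometric polynomial $V$.
The general case follows by approximation: the function $P$ in the definition of $\msto$ can be
taken to be a trigonometric polynomial, and both $K(D)$ and $\sum_iK^i\Delta_i$ have norm at most
$\sup|K|$ on $L^2$.

Finally, $\hat\Gamma$ is even and depends continuously on the direction. So
$\hat\Gamma(\omega+j\lambda_i^p)\to\hat\Gamma(n_i)$ for $j\ne0$, and the value for $j=0$ does not
enter $K^i\Delta_i$.
\end{proof}

\end{document}
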